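# Scheduling under Linear Constraints: An Exact Algorithm for Few Constraints and the Limits of Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study makespan minimization on $m$ identical machines when the processing times are decision variables subject to $k$ linear inequalities. Nip, Wang and Wang solved this problem in polynomial time when $m=1$, when $k\le 2$, and when $m$ and $k$ are both fixed. We solve every instance of length $L$ in time $(m+k)^{2k-2}\,\mathrm{poly}(L)$. The problem is therefore polynomial-time solvable for every fixed $k$ on any number of machines, which answers their first open question. Under the Exponential Time Hypothesis (ETH), an exponent linear in $k$ is necessary.

For fixed $m\ge2$ and arbitrary $k$, we give an efficient polynomial-time approximation scheme and show that no fully polynomial one exists unless P = NP. This answers their second open question. When both $m$ and $k$ are arbitrary, we improve the approximation ratio from $2-1/m$ to $2-\Omega(1/\sqrt m)$. In that case no constant ratio below 2 is achievable in polynomial time unless P = NP, and under ETH neither is $2-m^{-c}$ for some constant $c>0$.

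## 1. Introduction

In many planning tasks, the person who schedules the jobs also decides how long they are. A producer may choose batch quantities to meet blending requirements, and a broadcaster may choose the lengths of advertisements to reach several audiences. Nip, Wang and Wang (2016) modeled such tasks as *scheduling under linear constraints* (SLC). One selects the processing times of $n$ jobs subject to $k$ linear inequalities and assigns the jobs to $m$ identical machines, minimizing the makespan.

Their main exact result is an algorithm with running time $O(n^{m+k-1}L)$ for fixed $m$ and $k$, where $L$ is the input length. For an arbitrary number of machines they solved the cases $k\le2$. They also gave a polynomial-time approximation scheme (PTAS) for fixed $m$. For the general problem they obtained the ratio $\min\{m/(m-K),\,2-1/m\}$, where $K\le k$ depends on $k$ and $m$. They closed with two questions.

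1. Is SLC polynomial-time solvable when $k\ge3$ is fixed and $m$ is an input?
2. Does SLC have a fully polynomial-time approximation scheme (FPTAS) when $m$ is fixed and $k$ is an input?

Later work carried the model to bin packing (Wang and Nip, 2017), knapsack (Nip, Wang and Wang, 2017) and machine speeds (Zhang, Nip and Wang, 2022). To our knowledge, both questions have remained open.

We answer the first question affirmatively and, assuming P ≠ NP, the second negatively. Our main result is an exact algorithm with running time $(m+k)^{2k-2}\,\mathrm{poly}(L)$. Here and below, the degree of $\mathrm{poly}$ in an algorithmic guarantee is an absolute constant. Thus $m$ disappears from the exponent, and SLC is fixed-parameter tractable in $m+k$. We also improve the PTAS and the general approximation ratio. Table 1 lists the results together with the corresponding lower bounds.

**Table 1: Summary of Results ($m\ge 2$)**

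| Case | Nip, Wang and Wang (2016) | New algorithm | New lower bound |
|---|---|---|---|
| $m$, $k$ fixed | exact, $O(n^{m+k-1}L)$ | exact, $(m+k)^{2k-2}\mathrm{poly}(L)$ (Theorem 1) | |
| $m$ input, $k\ge3$ fixed | complexity open | exact, same time (Theorem 1) | exponent $\Omega(k)$ under ETH (Theorem 2) |
| $m$ fixed, $k$ input | PTAS enumerating all sets of $\lceil (m-1)/\epsilon\rceil$ jobs | ratio $1+\epsilon$ in time $(m/\epsilon)^{O(m/\epsilon)}\mathrm{poly}(L)$ (Theorem 3) | no FPTAS unless P = NP (Theorem 4) |
| $m$, $k$ input | ratio $2-1/m$ | ratio $2-\Omega(1/\sqrt m)$ (Theorem 5) | no constant below 2 unless P = NP; no $2-m^{-c}$ for some $c>0$ under ETH (Theorem 6) |

The exact algorithm rests on a structural fact. The natural linear relaxation, which bounds only the average load and the length of each job, becomes exact after at most $k-1$ suitable decisions of the form "these jobs share a machine". Moreover, each solution of the relaxation provides a short list of candidates for the next decision.

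That relaxation, and the idea of counting the positive entries of a vertex, come from Nip, Wang and Wang (2016). We combine them with two standard tools: perturbation of degenerate linear programs (Charnes, 1952) and bounded search trees (see Cygan et al., 2015).

Section 2 sets up the notation. Section 3 treats a fixed number of constraints, Section 4 a fixed number of machines, and Section 5 the general case. Section 6 lists the questions that remain.

## 2. Problem Description

**Definition 1.** An instance of SLC consists of $m$ identical machines, a job set $J=\{1,\dots,n\}$, a matrix $A\in\mathbb Q^{k\times n}$ and a vector $b\in\mathbb Q^k$. A *schedule* consists of processing times $x\in\mathbb R^n$ satisfying
$$Ax\ge b,\qquad x\ge0, \tag{1}$$
and an assignment of every job to one machine. The goal is to minimize the makespan, that is, the largest total processing time on a machine.

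We write $C^*$ for the optimal makespan, $a_j$ for the $j$th column of $A$, and $x(S)=\sum_{j\in S}x_j$. An equation counts as two inequalities.

Feasibility of (1) can be tested in polynomial time. Our algorithms therefore assume that (1) is feasible and that $x=0$ is not a solution. Then $b$ has a positive entry and $C^*>0$. We may also assume $m\le n$, so that $m,k\le L$.

With given processing times, the problem is NP-hard for two machines and strongly NP-hard for arbitrary $m$ (Garey and Johnson, 1979). It has an FPTAS for fixed $m$ (Sahni, 1976) and a PTAS for arbitrary $m$ (Hochbaum and Shmoys, 1987). Theorems 4 and 6 show that neither scheme extends to SLC unless P = NP.

We use the *list scheduling* rule of Graham (1966), which extends a partial assignment by adding the remaining jobs one at a time to a least loaded machine. A job $j$ added in this way is completed no later than
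$$\frac{x(J)-x_j}{m}+x_j=\frac{x(J)}m+\Big(1-\frac1m\Big)x_j. \tag{2}$$

By the sparsification lemma of Impagliazzo, Paturi and Zane (2001), ETH can be stated as follows: there is a constant $c_0>0$ such that 3SAT with $M$ clauses cannot be decided in time $O(2^{c_0M})$.

## 3. Fixed Number of Constraints

### 3.1. An Exact Algorithm

The results of this subsection hold for all $m$ and $k$. For a partition $\mathcal G$ of $J$ into *groups*, consider the linear program
$$
\mathrm{LP}(\mathcal G)\qquad
\begin{array}{ll}
\min & t\\
\text{s.t.} & Ax\ge b,\quad x\ge 0,\\
& x(J)\le mt,\\
& x(G)\le t\qquad \forall G\in\mathcal G.
\end{array}
$$
It is feasible, and every feasible point has $t>0$.

The *canonical solution* of $\mathrm{LP}(\mathcal G)$ is the feasible point that lexicographically minimizes $(t,x_1,\dots,x_n)$. It is a vertex. It can be computed in $\mathrm{poly}(L)$ time by minimizing the coordinates in turn, since the successive optimal values are coordinates of this vertex and so have polynomial length.

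A group $G$ is *active* at $x$ if $x(G)>0$. If at most $m$ groups are active, then placing them on distinct machines gives a schedule of makespan at most $t$.

**Lemma 1.** *At most $m+k-1$ groups are active at the canonical solution of $\mathrm{LP}(\mathcal G)$.*

**Proof.** Suppose that $g$ groups are active and that $e$ of them have load exactly $t$. Counting $t$, the vertex has at least $g+1$ positive coordinates. Hence at least $g+1$ constraints other than the sign constraints are tight. At most $k+1+e$ such constraints are tight, so $g\le k+e$.

The constraint $x(J)\le mt$ gives $e\le m$. If $e=m$, it also gives $g=m$. Otherwise $g\le k+m-1$. $\square$

The next lemma is the key step. The difficulty is that jobs of length zero can be assigned to any machine, and different assignments may need different dual certificates of optimality. We perturb $b$ so that one certificate serves them all. The perturbations are used only in the analysis.

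**Lemma 2.** *There are pairwise disjoint, possibly empty, sets $H_1,\dots,H_m\subseteq J$ with the following properties. Let $H$ be their union, and let $\mathcal G^*$ consist of the nonempty sets $H_l$ and the singletons $\{j\}$ with $j\notin H$.*

*(a) $\mathcal G^*$ has at least $n-k+1$ groups.*

*(b) The canonical solution $(x^*,t^*)$ of $\mathrm{LP}(\mathcal G^*)$ satisfies $t^*=C^*$ and $x^*_j=0$ for all $j\notin H$.*

**Proof.** *Step 1: perturbing the objective.* Let $\mathcal V$ be the finite set of all vertices of all the programs $\mathrm{LP}(\mathcal G)$. Fix $\eta>0$ so small that
$$f(x,t)=t+\sum_{j\in J}\eta^jx_j$$
orders the points of $\mathcal V$ strictly according to the lexicographic order of $(t,x_1,\dots,x_n)$.

The sublevel sets of $f$ in the nonnegative orthant are compact. Thus the minimizers of $f$ over the feasible region of $\mathrm{LP}(\mathcal G)$ form a polytope whose vertices lie in $\mathcal V$. It follows that the canonical solution is the unique minimizer.

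Take an optimal schedule and partition the jobs according to their machines. Let $(x^\circ,t^\circ)\in\mathcal V$ be the canonical solution for this partition. Then $t^\circ=C^*$.

*Step 2: perturbing the right-hand side.* For an assignment $\sigma:J\to\{1,\dots,m\}$ and a vector $\beta\le b$, consider
$$\mathrm P(\sigma,\beta):\quad \min\big\{f(x,t):\ Ax\ge\beta,\ \ x(\sigma^{-1}(l))\le t\ \ \forall l,\ \ x,t\ge0\big\}$$
and its dual
$$\mathrm D(\sigma,\beta):\quad \max\Big\{w^\top\beta:\ w^\top a_j-\eta^j\le u_{\sigma(j)}\ \ \forall j,\ \ \sum_{l}u_l\le1,\ \ w,u\ge0\Big\}.$$
The primal is feasible and bounded, so both programs have optimal vertices.

The dual feasible region does not depend on $\beta$. Let $W$ be the finite set of all $w$ such that $(w,u)$ is a dual vertex for some $u$ and some $\sigma$. Call $\beta\le b$ *generic* if it has a positive entry and $w^\top\beta\ne w'^\top\beta$ for all distinct $w,w'\in W$. The vector $b$ has a positive entry, and finitely many hyperplanes cannot cover a nonempty open set. Hence there are generic vectors arbitrarily close to $b$.

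*Step 3: a certificate for generic $\beta$.* Fix a generic $\beta$. Choose $\sigma$ to minimize the optimal value of $\mathrm P(\sigma,\beta)$. Let $(x,t)$ and $(w,u)$ be optimal primal and dual vertices. Since $\beta\le b$, the point $(x^\circ,t^\circ)$ is feasible for some assignment, so
$$f(x,t)=w^\top\beta\le f(x^\circ,t^\circ). \tag{3}$$
Since $\beta$ has a positive entry, $t>0$.

Let $H_l=\{j:\sigma(j)=l,\ x_j>0\}$, and define $H$ and $\mathcal G^*$ from these sets as in the statement. Suppose that $m'$ of the sets $H_l$ are nonempty. The vertex $(x,t)$ has $|H|+1$ positive coordinates, and at most $k+m'$ constraints other than the sign constraints are tight. Hence $|H|-m'\le k-1$. As $\mathcal G^*$ has $n-|H|+m'$ groups, it satisfies (a).

Write $p_j=w^\top a_j-\eta^j$. Complementary slackness gives
$$u_l=p_j\quad\text{for } j\in H_l,\qquad\qquad u_l=0\quad\text{if }H_l=\emptyset. \tag{4}$$

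Let $l_0$ be a machine with the smallest value $u_l$. Obtain $\sigma'$ from $\sigma$ by moving all jobs outside $H$ to machine $l_0$. These jobs have length zero, so $(x,t)$ is feasible for $\mathrm P(\sigma',\beta)$. By the choice of $\sigma$, it is also optimal.

Let $(w',u')$ be an optimal vertex of $\mathrm D(\sigma',\beta)$. Then $w'^\top\beta=f(x,t)=w^\top\beta$, and genericity gives $w'=w$. Complementary slackness with $(x,t)$ shows that $u'$ also satisfies (4). These conditions determine every entry, so $u'=u$. Dual feasibility for $\sigma'$ now yields
$$p_j\le u_{l_0}\qquad\forall j\notin H. \tag{5}$$

Let $(y,s)$ be any feasible point of $\mathrm{LP}(\mathcal G^*)$, with the original right-hand side $b$. By (4), (5) and $0\le u_{l_0}\le u_l$,
$$\sum_jp_jy_j\le u_{l_0}\,y(J)+\sum_l(u_l-u_{l_0})\,y(H_l)\le u_{l_0}ms+\sum_l(u_l-u_{l_0})s=s\sum_lu_l\le s.$$
Therefore
$$w^\top b\le w^\top Ay=\sum_j(p_j+\eta^j)y_j\le f(y,s). \tag{6}$$

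*Step 4: passing to the limit.* Apply Step 3 to a sequence of generic vectors converging to $b$. There are finitely many possibilities for $(H_1,\dots,H_m,w)$. By (3), the points $(x,t)$ lie in a compact set. We may therefore pass to a subsequence on which $(H_1,\dots,H_m,w)$ is constant and $(x,t)$ converges to a point $(x^*,t^*)$.

The vector $x^*$ satisfies (1), vanishes outside $H$, and has $x^*(H_l)\le t^*$ for all $l$. Thus $(x^*,t^*)$ is feasible for $\mathrm{LP}(\mathcal G^*)$. It also defines a schedule, so $t^*\ge C^*$. Taking limits in (3) gives
$$f(x^*,t^*)=w^\top b\le f(x^\circ,t^\circ).$$
By (6), $(x^*,t^*)$ minimizes $f$ over $\mathrm{LP}(\mathcal G^*)$. It is therefore the canonical solution and belongs to $\mathcal V$. The last inequality and the choice of $\eta$ give $t^*\le t^\circ=C^*$, which proves (b). $\square$

By Lemma 2, the partition $\mathcal G^*$ arises from the singletons through at most $k-1$ merges. Algorithm 1 searches for these merges among the active groups only.

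> **Algorithm 1: Merging algorithm**
>
> Call $\mathrm{Merge}(\{\{1\},\dots,\{n\}\})$ and return the best recorded schedule.
>
> $\mathrm{Merge}(\mathcal G)$:
> 1. Compute the canonical solution $(x,t)$ of $\mathrm{LP}(\mathcal G)$.
> 2. If at most $m$ groups are active, place them on distinct machines, place the other jobs anywhere, and record the schedule.
> 3. Otherwise, if $\mathcal G$ has more than $n-k+1$ groups, then for every pair of active groups call $\mathrm{Merge}$ on the partition obtained by uniting that pair.

**Theorem 1.** *For all $m$ and $k$, Algorithm 1 finds an optimal solution of SLC in time $(m+k)^{2k-2}\,\mathrm{poly}(L)$. In particular, SLC is polynomial-time solvable for every fixed $k$ when $m$ is an input.*

**Proof.** The recursion has depth at most $k-1$. By Lemma 1, each call makes at most $B=\binom{m+k-1}{2}$ direct calls. The total number of calls is at most
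$$1+B+\dots+B^{k-1}\le(B+1)^{k-1}\le(m+k)^{2k-2}.$$
This gives the running time.

Every recorded schedule is feasible. To show that an optimal one is recorded, take $H_1,\dots,H_m$, $\mathcal G^*$ and $(x^*,t^*)$ from Lemma 2. Call a partition *good* if it refines $\mathcal G^*$. The initial partition is good.

Consider a call on a good partition $\mathcal G$, with canonical solution $(x,t)$. The feasible region of $\mathrm{LP}(\mathcal G)$ contains that of $\mathrm{LP}(\mathcal G^*)$, so $t\le C^*$. If at most $m$ groups are active, Step 2 records an optimal schedule.

Suppose that more than $m$ groups are active. We claim that two of them lie in the same set $H_l$. If not, every group of $\mathcal G^*$ contains at most one active group of $\mathcal G$, so $(x,t)$ is feasible for $\mathrm{LP}(\mathcal G^*)$. It is lexicographically minimal in the larger region, and hence equals $(x^*,t^*)$. By Lemma 2(b), every active group then lies in one of $H_1,\dots,H_m$. There are thus at most $m$ active groups, a contradiction.

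Uniting two active groups inside the same $H_l$ gives a good partition. That partition has at least $n-k+1$ groups by Lemma 2(a), so Step 3 does call it. Hence every call on a good partition either records an optimal schedule or makes another call on a good partition. Since the recursion is finite, the theorem follows. $\square$

Nip, Wang and Wang (2016) showed by an example that the relaxation alone fails for three constraints. In inequality form, the example has $m=3$ and $x_1+x_j\ge5$ for $j=2,3,4$. The first call finds $x=(3,2,2,2)$ and $t=3$, with four active groups. Uniting jobs 2 and 3 gives $x=(10/3,5/3,5/3,5/3)$ and the optimal makespan $10/3$.

Running Algorithm 1 for $m=1,\dots,n$ finds the least $m$ with $C^*\le1$, if there is one. Hence bin packing under a fixed number of linear constraints is also solvable exactly in polynomial time.

### 3.2. A Lower Bound on the Exponent

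For arbitrary $m$, Theorem 1 gives the running time $L^{O(k)}$. We show that under ETH the exponent has the right order. The reduction uses the familiar device of splitting Subset Sum into lists of partial sums; compare the $d$-SUM lower bound of Pătraşcu and Williams (2010).

**Theorem 2.** *Under ETH, there is a constant $\gamma>0$ such that for no fixed $k\ge4$ can SLC with $k$ constraints and arbitrary $m$ be solved in time $O(L^{\gamma k})$.*

**Proof.** The textbook reduction turns a 3SAT formula with $M$ clauses into a Subset Sum instance with $O(M)$ integers of $O(M)$ bits. Under ETH there is thus a constant $c_1>0$ such that Subset Sum with $N$ integers of $O(N)$ bits cannot be solved in time $2^{c_1N}N^{O(1)}$.

Take such an instance, with target $S$, and let $r=\lfloor k/2\rfloor-1$. Then $2r+2\le k\le5r$. Split the integers into $2r$ blocks of nearly equal size, and list all subset sums of each block. The instance is solvable exactly when one can pick one entry from each list with total $S$.

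Create a job $j$ for each list entry $v_j$. Let $J_g$ be the jobs of list $g$, let $n$ be the total number of jobs, and set $m=n-r$. Impose
$$x(J_g)\ge|J_g|-\tfrac12\quad(g=1,\dots,2r),\qquad\quad\sum_jv_j(1-x_j)=\tfrac S2.$$
These are $2r+2$ inequalities. If $k$ is odd, repeat one of them.

Given a solution of the Subset Sum instance, give the $2r$ picked jobs length $1/2$ and all other jobs length 1. Pairing the short jobs yields a schedule of makespan 1.

Conversely, consider a schedule of makespan at most 1. The first $2r$ constraints give $x(J)\ge m$. Hence they are all tight, and every machine has load exactly 1. Since $x_j\le1$ for all $j$ and $\sum_{j\in J_g}(1-x_j)=1/2$, every job has length at least $1/2$. Each machine therefore holds one job of length 1 or two jobs of length $1/2$. It follows that each list has exactly one job of length $1/2$. By the equation, the corresponding entries sum to $S$.

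For fixed $k$, the instance has length $L\le2^{N/(2r)}N^{O(1)}$ and can be built within the same time bound. An algorithm must read its input, so we may assume $\gamma k\ge1$. Running time $O(L^{\gamma k})$ would then solve Subset Sum in time $2^{5\gamma N/2}N^{O(1)}$. This is impossible for $\gamma=2c_1/5$. $\square$

## 4. Fixed Number of Machines ($m\ge2$)

In this section the number of constraints is an input.

### 4.1. An Efficient Approximation Scheme

The PTAS of Nip, Wang and Wang (2016) follows Graham (1969): it guesses the long jobs and adds the rest by list scheduling. It guesses among all $n$ jobs, which puts $m/\epsilon$ in the exponent of $n$. We keep this outline, but use convexity to restrict each guess to $m/\epsilon$ jobs.

By decreasing $\epsilon\in(0,1)$ by a factor of at most two, assume that $1/\epsilon$ is an integer. For disjoint sets $D_1,\dots,D_m\subseteq J$ with union $D$, consider the feasible linear program
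$$
\begin{array}{ll}
\min & t\\
\text{s.t.} & Ax\ge b,\quad x\ge0,\quad x(J)\le mt,\\
& x(D_l)\le t\qquad \forall l=1,\dots,m,\\
& x_j\le\epsilon t\qquad\quad \forall j\notin D.
\end{array}\tag{7}
$$

> **Algorithm 2: Approximation scheme for fixed $m$**
>
> Call $\mathrm{Assign}(\emptyset,\dots,\emptyset)$ and return the best recorded schedule.
>
> $\mathrm{Assign}(D_1,\dots,D_m)$:
> 1. Find an optimal solution $(x,t)$ of (7).
> 2. Place each $D_l$ on machine $l$, add the other jobs by list scheduling, and record the schedule.
> 3. Let $F=\{j\notin D:x_j=\epsilon t\}$. If $|D|<m/\epsilon-1$, then for every $j\in F$ and every machine $l$, call $\mathrm{Assign}$ with $j$ added to $D_l$.

**Theorem 3.** *For arbitrary $k$, Algorithm 2 returns a schedule of makespan at most $(1+\epsilon)C^*$ in time $(m/\epsilon)^{O(m/\epsilon)}\,\mathrm{poly}(L)$.*

**Proof.** Since $t>0$ and $x(J)\le mt$, we have $|F|\le m/\epsilon$. Each call thus makes at most $m^2/\epsilon$ direct calls, and the depth is less than $m/\epsilon$. At most $(m^2/\epsilon)^{m/\epsilon}$ linear programs are solved.

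By (2), the schedule recorded in a call has makespan at most $(1+\epsilon)t$. It suffices to find a call with $t\le C^*$.

Fix an optimal schedule with processing times $x^*$. Call job $j$ *long* if $x_j^*>\epsilon C^*$. There are at most $m/\epsilon-1$ long jobs. Say that a call is *good* if each $D_l$ consists of long jobs that the optimal schedule places on machine $l$. The first call is good.

Consider a good call with $t>C^*$. The point $(x^*,C^*)$ satisfies every constraint of (7) except the constraints $x_j\le\epsilon t$ for long jobs $j\notin D$. Suppose that $F$ contains no long job. Then all these exceptional constraints are strict at $(x,t)$. For small $\theta>0$, the point $(1-\theta)(x,t)+\theta(x^*,C^*)$ is therefore feasible and has a smaller objective value, a contradiction.

So $F$ contains a long job $j$. As $D\cup\{j\}$ consists of long jobs, $|D|<m/\epsilon-1$, and Step 3 makes another good call. The recursion is finite, so some good call has $t\le C^*$. $\square$

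### 4.2. Hardness

We next show that the dependence on $1/\epsilon$ cannot be improved much. The reduction rests on the known difficulty of maximizing the $\ell_1$-norm over a polytope (see Mangasarian and Shiau, 1986).

We also use the short PCP theorem of Dinur (2007), in the following form. There are a constant $\mu>0$ and a polynomial-time map from 3SAT formulas with $M_0$ clauses to 3SAT formulas with $M\le M_0(\log M_0)^{O(1)}$ clauses. It preserves satisfiability, and if the original formula is unsatisfiable, then every truth assignment violates at least $\mu M$ clauses of the new formula.

**Theorem 4.** *Fix $m\ge2$ and let $k$ be an input. Then SLC is strongly NP-hard and has no FPTAS unless P = NP. Under ETH, for every $\kappa\in(0,1)$, it has no approximation scheme with running time $2^{O((1/\epsilon)^{1-\kappa})}\,\mathrm{poly}(L)$.*

**Proof.** Take a formula with $M$ clauses, each having three literal occurrences. Let $\nu$ be the least number of clauses violated by a truth assignment. Put $N=3M$ and $Q=2N^2+N$.

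For each occurrence $o$, create two jobs of lengths $2N+y_o$ and $2N-y_o$. Impose the following conditions:

- $-1\le y_o\le1$ for every $o$;
- $y_o=y_{o'}$ for occurrences of the same literal, and $y_o=-y_{o'}$ for occurrences of opposite literals;
- the three values $y_o$ in each clause sum to at least $-1$.

Add one job of length $2N$ and $m-2$ jobs of length $Q$. All these requirements are linear constraints on the processing times, with integer data of magnitude $O(N^2)$. They are satisfied by $y=0$. We claim that
$$C^*\ge Q+2\nu,\qquad\text{and}\qquad C^*=Q\ \text{ if }\nu=0. \tag{8}$$

Take any feasible $y$. Each Boolean variable has a value in $[-1,1]$, equal to $y_o$ at its positive occurrences and to $-y_o$ at its negative ones. Set the variable to true if this value is nonnegative. In a violated clause, the three numbers $y_o$ are nonpositive and sum to at least $-1$, so their absolute values sum to at most 1. Hence $\sum_o|y_o|\le N-2\nu$.

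Suppose that a schedule has makespan below $Q+2\nu$. Every job has length at least $2N-1\ge2\nu$, so each of the last $m-2$ jobs is alone on its machine. One of the other two machines receives at least $N+1$ of the remaining $2N+1$ jobs. The total amount by which job lengths fall below $2N$ is $\sum_o|y_o|$. That machine therefore has load at least
$$2N(N+1)-\sum_o|y_o|\ge Q+2\nu,$$
a contradiction.

If $\nu=0$, take a satisfying assignment, and let $y_o=1$ for true literals and $y_o=-1$ for false ones. Put the $N$ jobs of length $2N+1$ on one machine. Put the $N$ jobs of length $2N-1$ and the job of length $2N$ on another. With the other jobs alone, every machine has load $Q$. This proves (8).

Strong NP-hardness follows from (8). An FPTAS with $\epsilon=1/Q$ would distinguish $C^*=Q$ from $C^*\ge Q+2$, and so decide 3SAT in polynomial time.

Finally, apply the construction after Dinur's reduction, and take $\epsilon=\mu M/Q=\Theta(1/M)$. A $(1+\epsilon)$-approximation distinguishes $C^*=Q$ from $C^*\ge Q+2\mu M$. A scheme with the stated running time would decide the original formula in time $2^{O(M^{1-\kappa})}=2^{o(M_0)}$, contrary to ETH. $\square$

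## 5. Arbitrary Numbers of Machines and Constraints

### 5.1. An Improved Approximation Ratio

List scheduling comes close to the ratio 2 only if it has to add a job of length close to $C^*$. We avoid this by averaging several feasible vectors so that at most $m$ jobs remain that long.

If $n\le m$, the first call of Algorithm 1 is already optimal, so assume $n>m\ge2$. For $t>0$, let
$$P(t)=\{x:\ Ax\ge b,\ \ x(J)\le mt,\ \ 0\le x_i\le t\ \ \forall i\}.$$
This set is convex and grows with $t$. Define
$$s=\big\lceil\sqrt{m/2}\,\big\rceil,\qquad\delta=\frac{s}{m+2s^2-s}.$$
We will use the two relations
$$1-2\delta(s-1)=\frac{m+s}{m+2s^2-s}>0,\qquad\quad\frac1\delta=\frac ms+2s-1\le1+\sqrt{8m}. \tag{9}$$

> **Algorithm 3: Averaging algorithm**
>
> 1. For each job $j$, solve the linear program $\min\{t:x\in P(t),\ x_j\le t/2\}$. Let $(x^j,t_j)$ be an optimal solution.
> 2. Let $T$ be the $(m+1)$st largest of $t_1,\dots,t_n$, and let $R=\{j:t_j\le T\}$. Let $y=x^i$ for any $i\in R$.
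> 3. Let $B=\{j:y_j>mT/(m+s)\}$. Choose $S\subseteq B\cap R$ with $|S|=\max\{|B|-m,0\}$.
> 4. Set $x=(1-2\delta|S|)\,y+2\delta\sum_{j\in S}x^j$.
> 5. Place the jobs of $B\setminus S$ on distinct machines, and add the other jobs by list scheduling.

**Theorem 5.** *For arbitrary $m\ge2$ and $k$, Algorithm 3 runs in polynomial time and has approximation ratio at most*
$$1+\Big(1-\frac1m\Big)\Big(1-\frac1{1+\sqrt{8m}}\Big)<\min\Big\{2-\frac1m,\ 2-\frac1{1+\sqrt{8m}}\Big\}.$$

**Proof.** The running time is dominated by the $n$ linear programs of Step 1.

An optimal schedule has at most $m$ jobs longer than $C^*/2$, and every other job $j$ has $t_j\le C^*$. Hence $T\le C^*$. The set $R$ omits at most $m$ jobs, so the set $S$ in Step 3 exists. For $j\in R$ we have $x^j\in P(T)$ and $x^j_j\le T/2$.

Since $y(J)\le mT$, we have $|B|\le m+s-1$, and thus $|S|\le s-1$. By (9), the vector $x$ is a convex combination of points of $P(T)$. Hence $x\in P(T)$.

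All coordinates of the combined points are at most $T$. For $j\in S$, the contribution of $x^j$ therefore gives
$$T-x_j\ge2\delta\,(T-x^j_j)\ge\delta T.$$
For $j\notin B$, the contribution of $y$ and (9) give
$$T-x_j\ge\big(1-2\delta(s-1)\big)\frac{sT}{m+s}=\delta T.$$

So every job outside $B\setminus S$ has length at most $(1-\delta)T$. The set $B\setminus S$ has at most $m$ jobs, and each is completed by time $T$. By (2), every other job is completed by time $T+(1-1/m)(1-\delta)T$. The theorem follows from $T\le C^*$ and (9). $\square$

### 5.2. Hardness

A *Label Cover* instance consists of a bipartite graph $(V,U,E)$, label sets $\Sigma_V$ and $\Sigma_U$, and a map $\pi_e:\Sigma_V\to\Sigma_U$ for each edge $e$. A labeling of the vertices *satisfies* $e=(v,u)$ if $\pi_e$ maps the label of $v$ to the label of $u$.

We use the following consequence of the main theorem of Moshkovitz and Raz (2010).

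**Lemma 3 (Moshkovitz and Raz).** *There is a constant $d\ge1$ with the following property. Given a 3SAT formula with $M$ clauses and an integer $h\ge2$, one can construct a Label Cover instance with*
$$|E|\,|\Sigma_U|\le(Mh)^d\qquad\text{and}\qquad|\Sigma_V|\le2^{h^d}$$
*in time polynomial in $M$ and $2^{h^d}$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than $|E|/h$ edges.*

As in the hardness proof for quadratic programming by Bellare and Rogaway (1995), we represent randomized labelings by the points of a polytope.

**Theorem 6.** *Let $m$ and $k$ be inputs.*

*(a) Unless P = NP, no polynomial-time algorithm for SLC has approximation ratio $2-\epsilon$ for any constant $\epsilon>0$.*

*(b) Under ETH, there is a constant $c>0$ such that no polynomial-time algorithm for SLC has approximation ratio $2-m^{-c}$.*

**Proof.** Let $q\ge2$ be an integer, and apply Lemma 3 with $h=2q^2$. Use
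$$m=|E|\,(|\Sigma_U|-1)+1$$
machines and two kinds of jobs:

- for each $v\in V$ and $\alpha\in\Sigma_V$, an *auxiliary job* of length $z_{v,\alpha}/|V|$;
- for each $e\in E$ and $\lambda\in\Sigma_U$, a *main job* of length $1-y_{e,\lambda}$.

Impose $z\ge0$ and
$$\sum_\alpha z_{v,\alpha}=1\quad\forall v\in V,\qquad\quad y_{e,\lambda}=\sum_{\alpha:\,\pi_e(\alpha)=\lambda}z_{v,\alpha}\quad\forall e=(v,u)\in E,\ \lambda\in\Sigma_U.$$
Also require $y_{e,\lambda}=y_{e',\lambda}$ whenever $e$ and $e'$ share their endpoint $u\in U$, and write $y_{u,\lambda}$ for the common value. All these conditions are linear in the processing times. They imply that $(y_{e,\lambda})_{\lambda}$ is a probability vector for each edge $e$.

Suppose that the formula is satisfiable. Let $z$ and $y$ be the indicators of a labeling that satisfies all edges. Exactly $m-1$ main jobs have length 1, and the other main jobs have length 0. The auxiliary jobs have total length 1. Hence $C^*\le1$.

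Now suppose that the formula is unsatisfiable. If the constraints are infeasible, linear programming detects this and thereby decides the formula. Otherwise, take any feasible processing times.

Call a label $\lambda$ *heavy* at $u$ if $y_{u,\lambda}>1/q$. Each vertex has fewer than $q$ heavy labels. Let $E'$ be the set of edges whose endpoint in $U$ has a heavy label. Give each such endpoint one of its heavy labels, and label the rest of $U$ arbitrarily. Label each $v\in V$ at random according to $(z_{v,\alpha})_\alpha$. Every edge of $E'$ is satisfied with probability more than $1/q$. By Lemma 3,
$$\frac{|E'|}{q}\le\frac{|E|}{2q^2}.$$
Consequently, at most $q|E'|\le|E|/2$ main jobs are shorter than $1-1/q$.

A single edge can always be satisfied, so $|E|\ge h\ge8$. The number of jobs of length at least $1-1/q$ is thus at least
$$|E|\,|\Sigma_U|-\frac{|E|}2=m-1+\frac{|E|}2>m.$$
Two of these jobs share a machine. Hence $C^*\ge2-2/q$.

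For (a), take a constant $q>2/\epsilon$. The reduction runs in polynomial time, and a $(2-\epsilon)$-approximation distinguishes the two cases.

For (b), take $q=\lceil M^{1/(4d)}\rceil$. Then $h^d=O(\sqrt M)$, so the SLC instance has length $2^{O(\sqrt M)}$ and is built in that time. For large $M$ we also have $m\le(Mh)^d\le M^{d+1}$. With $c=1/(5d(d+1))$, this gives
$$m^{-c}\ge M^{-1/(5d)}>2/q$$
for large $M$. A polynomial-time algorithm with ratio $2-m^{-c}$ would therefore decide 3SAT in time $2^{O(\sqrt M)}$, contrary to ETH. $\square$

## 6. Conclusion

We have settled both questions of Nip, Wang and Wang (2016). SLC is polynomial-time solvable for every fixed number of constraints. For a fixed number $m\ge2$ of machines and arbitrarily many constraints, it has an efficient PTAS but no FPTAS unless P = NP. For the general problem, 2 is the best constant approximation ratio unless P = NP.

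Two quantitative gaps remain. Under ETH, the smallest exponent $c$ for which the ratio $2-\Omega(m^{-c})$ is attainable, understood as an infimum, lies in $(0,1/2]$, and we do not know its value. For fixed $m$, Algorithm 1 takes $2^{O(k\log k)}\mathrm{poly}(L)$ time, and it would be interesting to know whether $2^{O(k)}\mathrm{poly}(L)$ is possible for every fixed $m$.
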